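# Depth and Discretisation Error in Gated Linear SDEs: RMSNorm versus LayerNorm

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated stacks of linear SDEs are simulated by a layerwise Euler–Maruyama scheme, which Piatti, Iannucci and Cass showed to have strong order $1/2$ at each fixed depth. We determine how the error depends jointly on the depth $L$ and the number of steps $N$, for fixed width and uniformly bounded Lipschitz coefficients and gates. The answer depends on how the gate input is normalised. With RMSNorm the error is $O(N^{-1/2})$ uniformly in $L$. With LayerNorm, width at least four and at least three Brownian motions, we find the exact logarithmic asymptotics of the worst-case error. The order deteriorates at $L\asymp\sqrt{\log N}$, and no polynomial rate survives beyond that scale. For $L\ge\log N$ the error in $q$-th mean is $\exp(-(1+o(1))(\log\log N)^2/(2qc^2))$, where $c$ bounds the multiplicative noise. The same asymptotics hold for the best adaptive method using $N$ Brownian evaluations. These lower bounds use general Lipschitz gates. For the Euler–Maruyama scheme we also give a width-two example with the original gated linear units and fixed weights, in which the choice of normalisation decides whether the bias of a call price has a polynomial rate uniformly in depth.

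## 1 Introduction

A neural SDE is specified in continuous time but calibrated through simulations on a grid. The calibrated quantities describe the continuous model only as accurately as the scheme does. When expressivity comes from depth, one therefore needs to know whether a deeper model requires a finer grid.

We study this question for the SLiSDE architecture of Piatti, Iannucci and Cass (2026), cited below as [PIC]. Each layer is a linear SDE whose drift is gated by the normalised state of the layer below. Theorem B.1 of [PIC] bounds the strong error by a depth-dependent constant times $N^{-1/2}$. Its proof doubles the moment order at every layer, and Remark B.4 there leaves uniformity in depth unresolved. The theorem is stated for RMSNorm, but the proof uses only that the normalisation is bounded and Lipschitz. LayerNorm, the other option in the implementation, also has these properties.

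The two options turn out to behave very differently. A flow gate multiplies the state, so a gate error produces a drift error proportional to the size of the state. RMSNorm divides by that size before the next gate acts, and the two effects cancel. LayerNorm divides only by the *spread* of the coordinates. If all coordinates are close to a large number $M$, each layer can magnify errors by a factor proportional to $M$. A shared Brownian motion brings all layers to this level simultaneously, with probability about $\exp(-(\log M)^2/(2c^2))$. We show that this trade-off gives the exact error exponent, and that no other simulation method avoids it.

### Related work.

The closest result is the fixed-depth theorem of [PIC]. For other architectures, Bendahi et al. (2026) analyse discretised state-space neural operators, with stability constants that multiply across layers. Dou et al. (2026) obtain depth-dependent Euler–Maruyama bounds for spiking networks. Humphries and Midgley (2026) use relative perturbations of the timescale to bound the sensitivity of one selective cell uniformly in sequence length. We use relative errors of the state to obtain uniformity in depth.

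LayerNorm (Ba et al., 2016) and RMSNorm (Zhang and Sennrich, 2019) are interchangeable in pre-normalised transformers after a reparameterisation (Jiang et al., 2023). It is known that their Jacobians scale inversely with the spread and with the norm, respectively; see for example Buehlmaier (2026). Our contribution is the consequence for stochastic simulation.

The $N^{-1/2}$ barrier for non-commuting noise is due to Clark and Cameron (1980). Hairer et al. (2015) constructed smooth SDEs for which the Euler scheme has no polynomial rate. Jentzen et al. (2016) and Yaroslavtseva (2017) obtained such results for all non-adaptive and all adaptive methods. Müller-Gronbach and Yaroslavtseva (2018) gave an example with linearly growing derivatives, which adaptive methods do solve at a polynomial rate.

We borrow from these works the idea of magnifying an unresolved Brownian functional on a rare event. We borrow from Telgarsky (2016) the use of composed tent maps. The earlier slow-convergence results concern single equations. Here every single stack has order $1/2$, and the problem is to determine how this order is lost as uniformly regular layers are added.

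### Contributions.

All results assume fixed width and uniformly bounded Lipschitz coefficients and gates.

- **Uniform convergence under RMSNorm.** The strong order is $1/2$ with a constant independent of depth. An error bound in $q$-th mean needs only the $q$-th moment of the initial state, where [PIC] assumes all moments (Theorem 3.1).
- **Sharp asymptotics under LayerNorm.** For width at least four and at least three Brownian motions, we determine the worst-case error exponent in every regime of $(L,N)$. The upper bound is for Euler–Maruyama. The matching lower bound, over Lipschitz gates, is for all adaptive methods (Theorem 3.2).
- **A calibration example.** One stack with gated linear units outputs the same geometric Brownian motion under both normalisations. At depth $\lfloor\log N\rfloor$, the Euler–Maruyama bias of a call price is $O(N^{-1/2})$ under RMSNorm and $N^{-o(1)}$ under LayerNorm (Theorem 3.3).

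## 2 Mathematical Background

Let $W$ be an $m$-dimensional Brownian motion on $[0,1]$ with respect to a filtration $(\mathcal F_t)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

### 2.1 Gated stacks

A stack of width $d$ and depth $L$ solves, for $\ell=1,\dots,L$,

$$
dZ^{(\ell)}_t=\mu^{(\ell)}\big(t,\Pi(Z^{(\ell-1)}_t),Z^{(\ell)}_t\big)\,dt+\sigma^{(\ell)}(t,Z^{(\ell)}_t)\,dW_t,\qquad Z^{(\ell)}_0=z_0, \tag{1}
$$

where $z_0\in\mathbb R^d$ is $\mathcal F_0$-measurable. Omitting the layer index,

$$
\mu(t,x,z)=\big(\alpha(t,x)\odot A_t\big)z+b_t+o(t,x),\qquad \sigma(t,z)=[C^1_tz,\dots,C^m_tz]+D_t .
$$

Here $\alpha\odot A$ multiplies the $i$-th diagonal entry of $A$ by $\alpha_i$. The first layer is ungated: $\alpha=\mathbf 1$ and $o=0$. This is the continuous-time gating convention analysed in Appendix B of [PIC], with the causal convolution disabled as it is there.

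### 2.2 Normalisations

Fix $\varsigma>0$. Let $\operatorname{rms}(z)=(\varsigma+|z|^2/d)^{1/2}$, and let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. The map $\Pi$ is one of

$$
\Pi_{\rm RMS}(z)=z/\operatorname{rms}(z),\qquad \Pi_{\rm LN}(z)=\Pi_{\rm RMS}(Pz).
$$

Both take values in the ball $\{|x|\le\sqrt d\}$. Learned gains are absorbed into the gates.

### 2.3 Simulation methods

Put $h=1/N$ and $\underline t=h\lfloor t/h\rfloor$. The interpolated layerwise Euler–Maruyama scheme starts at $z_0$ and solves

$$
d\hat Z^{(\ell)}_t=\mu^{(\ell)}\big(\underline t,\Pi(\hat Z^{(\ell-1)}_{\underline t}),\hat Z^{(\ell)}_{\underline t}\big)\,dt+\sigma^{(\ell)}(\underline t,\hat Z^{(\ell)}_{\underline t})\,dW_t . \tag{2}
$$

More generally, an *$N$-point method* evaluates $W$ at no more than $N$ times and returns a measurable function of its observations. Each evaluation time may depend on earlier observations. The method knows the model, may use independent randomness, and has no limit on computation.

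## 3 Theoretical Results

We answer three questions, with proofs in Appendix A:

1. whether one grid serves all depths under RMSNorm (Theorem 3.1);
2. what accuracy is attainable under LayerNorm (Theorem 3.2);
3. whether the difference affects a calibration functional (Theorem 3.3).

**Standing assumptions.** Fix $d$, $m$, $\varsigma$ and constants $c>0$, $K\ge8$, $\varepsilon\in(0,1)$. Every layer satisfies the following.

- *Coefficients.* They are deterministic, with $\|A_t\|,|b_t|,\|D_t\|_{\rm F}\le K$ and $(\sum_j\|C^j_t\|^2)^{1/2}\le c$. They are $K$-Lipschitz in time in these norms.
- *Gates.* The maps $\alpha$ and $o$ are $K$-Lipschitz on $[0,1]\times\{|x|\le\sqrt d\}$, with $\max_i|\alpha_i-1|\le\varepsilon$ and $|o|\le K$.

Once the preceding layer is given, (1) is an affine SDE with bounded adapted coefficients. The stack therefore has a unique strong solution, as in Theorem 5.1 of [PIC].

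**Theorem 3.1 (Uniform order under RMSNorm).** *Let $\Pi=\Pi_{\rm RMS}$ and $q\ge1$. There is a constant $B$, depending only on $q$ and the standing constants, such that for all $L,N\ge1$,*

$$
\Big\|\sup_{t\le1}|Z^{(L)}_t-\hat Z^{(L)}_t|\Big\|_q\le B\,(1+\|z_0\|_q)\,N^{-1/2}.
$$

Let $\mathcal S_L$ be the class of depth-$L$ LayerNorm stacks satisfying the standing assumptions, with deterministic $z_0\in[-1,1]^d$. Define

$$
\mathcal E_q(L,N)=\sup_{\mathcal S_L}\Big\|\sup_{t\le1}|Z^{(L)}_t-\hat Z^{(L)}_t|\Big\|_q,\qquad
\mathcal E^*_q(L,N)=\sup_{\mathcal S_L}\ \inf_{\tilde Z}\|Z^{(L)}_1-\tilde Z\|_q,
$$

where $\tilde Z$ ranges over $N$-point methods. Then $\mathcal E_q^*\le\mathcal E_q$. Writing $n=\log N$, set

$$
\Phi_q(L,N)=
\begin{cases}
\dfrac n2-\dfrac{qc^2L^2}{2}, & 2qc^2L^2\le n,\\[2mm]
\dfrac1{2qc^2}\Big(\dfrac n{2L}+\log n\Big)^2, & 2qc^2L^2>n.
\end{cases}
$$

**Theorem 3.2 (Sharp error exponent under LayerNorm).** *Let $q\ge1$, $d\ge4$ and $m\ge3$.*

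*(a) As $N\to\infty$, uniformly in $L\ge1$, both $\mathcal E_q(L,N)$ and $\mathcal E_q^*(L,N)$ equal*

$$
\exp\big(-(1+o(1))\,\Phi_q(L,N)\big).
$$

*(b) As $L\to\infty$, the best constant in the order-$1/2$ bound satisfies*

$$
\sup_{N\ge1}N^{1/2}\mathcal E_q(L,N)=\exp\big((1+o(1))\,qc^2L^2/2\big).
$$

*The upper bounds hold for all $d$ and $m$. The lower bounds use only diagonal layers and zero offset gates.*

Part (a) gives the following regimes.

| Depth | Worst-case error |
|---|---|
| $L=o(\sqrt{\log N})$ | $N^{-1/2+o(1)}$ |
| $L\sim\lambda\sqrt{\log N}$, $2qc^2\lambda^2\le1$ | $N^{-(1-qc^2\lambda^2)/2+o(1)}$ |
| $L\sim\lambda\sqrt{\log N}$, $2qc^2\lambda^2\ge1$ | $N^{-1/(8qc^2\lambda^2)+o(1)}$ |
| $L/\sqrt{\log N}\to\infty$ | $N^{-o(1)}$ |
| $L\ge\log N$ | $\exp\big(-(1+o(1))(\log\log N)^2/(2qc^2)\big)$ |

In particular, boundedness and Lipschitz continuity of the normalisation cannot by themselves give a depth-uniform version of Theorem B.1 of [PIC].

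The hard gates in Theorem 3.2 obey fixed bounds, but they may depend on $L$ and $N$ and are not gated linear units. The next result uses the gate formulas of [PIC, Appendix C.4]. Let

$$
G_t=\exp\big(cW^1_t+(1-c^2/2)t\big).
$$

**Theorem 3.3 (Calibration bias with fixed weights).** *Let $d=2$, $m=1$ and $z_0=(1,1)$. There is a diagonal stack with gated linear units, with weights independent of $L$ and $N$ and shared by all layers $\ell\ge3$, such that $Z^{(L)}_t=(G_t,G_t)$ for every $L\ge3$ under either normalisation. For a fixed strike $S>0$, let*

$$
\operatorname{bias}(L,N)=\mathbb E(\hat Z^{(L)}_{1,1}-S)_+-\mathbb E(G_1-S)_+ ,
$$

*where $\hat Z^{(L)}_{t,i}$ denotes coordinate $i$ at time $t$.*

*(a) Under RMSNorm, $\sup_{L\ge3}|\operatorname{bias}(L,N)|=O(N^{-1/2})$.*

*(b) Under LayerNorm, if $L/\sqrt n\to\infty$ and $L\le n$, then*

$$
\operatorname{bias}(L,N)\ge\exp\Big(-\frac{1+o(1)}{2c^2}\Big(\frac nL+\log n\Big)^2\Big)=N^{-o(1)}.
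$$

*For $L=\lfloor\log N\rfloor$ this is sharp: $\log\operatorname{bias}(L,N)\sim-(\log\log N)^2/(2c^2)$.*

**Remark 3.1 (A repair for LayerNorm).** Theorem 3.1 also holds for $\Pi_{\rm LN}\circ\Pi_{\rm RMS}$, because its proof uses only $|\Pi|\le\sqrt d$ and (4) below with $\omega=1$. This composition is LayerNorm with the regulariser $\varsigma$ replaced by $\varsigma\operatorname{rms}(z)^2$. Centring is therefore compatible with uniform convergence if the regulariser scales with the state.

## 4 Conclusion

For fixed width and uniformly bounded Lipschitz coefficients and gates, RMSNorm allows the grid to be chosen independently of depth. Under LayerNorm, with $d\ge4$ and $m\ge3$, a polynomial worst-case rate is possible exactly when $L=O(\sqrt{\log N})$. Euler–Maruyama attains the best exponent at every depth, so the loss cannot be removed by a better $N$-point method. These are asymptotic worst-case statements. They do not assert a problem with the two- and three-layer models trained in [PIC].

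**Future work.** Our lower bounds use a deterministic initial state, which [PIC] permits. We have not treated its default Gaussian initialisation. It is also open whether the lower bound for all methods holds for gated linear units with bounded weights.

## A Auxiliary Results and Proofs

- Appendix A.1 controls the size of one layer.
- Appendix A.2 derives a recursion for relative errors and proves Theorem 3.1.
- Appendices A.3 and A.4 prove the upper and lower bounds of Theorem 3.2.
- Appendix A.5 proves Theorem 3.3.

**Notation.** Put $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\mathsf e=\sup_{t\le1}|Z^{(L)}_t-\hat Z^{(L)}_t|$. The positive constants $B$ and $\kappa$ may change between occurrences. They depend on the standing constants, on moment orders and on explicitly fixed auxiliary parameters, but never on $\ell$, $L$ or $N$.

The standing assumptions give

$$
\begin{gathered}
|\mu(t,x,z)|\le B\langle z\rangle,\qquad\|\sigma(t,z)\|_{\rm F}\le c|z|+K,\\
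|\mu(t,x,z)-\mu(t',x',z')|\le B|z-z'|+B\langle z\rangle(|t-t'|+|x-x'|),\\
\|\sigma(t,z)-\sigma(t',z')\|_{\rm F}\le B|z-z'|+B\langle z\rangle|t-t'|.
\end{gathered}\tag{3}
$$

The function $\operatorname{rms}$ is $d^{-1/2}$-Lipschitz, and $|\Pi_{\rm RMS}|\le\sqrt d$. Hence $|\Pi_{\rm RMS}(z)-\Pi_{\rm RMS}(z')|\le2|z-z'|/\operatorname{rms}(z)$. It follows that

$$
|\Pi(z)-\Pi(z')|\le B\,\omega(z)\frac{|z-z'|}{\langle z\rangle},\qquad
\omega(z)=\begin{cases}1&\text{for RMSNorm},\\ \langle z\rangle&\text{for LayerNorm}.\end{cases}\tag{4}
$$

The initial state is deterministic unless stated otherwise.

### A.1 The size of a layer

**Lemma 1 (Growth and tails).** *Let $Z$ be any layer, $r\ge2$ and $0\le s\le t\le1$.*

*(a) $\mathbb E\big[\sup_{u\in[s,1]}(\langle Z_u\rangle/\langle Z_s\rangle)^{\pm r}\mid\mathcal F_s\big]\le B$.*

*(b) $\big\||Z_t-Z_s|/\langle Z_t\rangle\big\|_r\le B(t-s)^{1/2}$.*

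*(c) If $z_0\in[-1,1]^d$ and $c'>c$, then $\mathbb P(\sup_u\langle Z_u\rangle\ge e^x)\le Be^{-x^2/(2c'^2)}$ for all $x\ge0$.*

*The constants in (a) and (b) do not depend on $z_0$.*

*Proof.* For $\rho\ge1$ let $f_\rho(z)=\frac12\log(\rho^2+|z|^2)$. Both $|\nabla f_\rho|^2$ and $\|\nabla^2f_\rho\|$ are at most $(\rho^2+|z|^2)^{-1}$. By Itô's formula and (3), $f_\rho(Z)$ has drift bounded by $B$ and a diffusion vector of norm at most $c+K/\rho$. The exponential martingale inequality gives, for $y\ge0$,

$$
\mathbb P\Big(\sup_{u\in[s,1]}\pm\big(f_\rho(Z_u)-f_\rho(Z_s)\big)\ge B+y\ \Big|\ \mathcal F_s\Big)\le\exp\Big(-\frac{y^2}{2(c+K/\rho)^2}\Big).
$$

Taking $\rho=1$ proves (a). Taking $\rho$ with $c+K/\rho<c'$ proves (c).

By (3), (a) and the Burkholder–Davis–Gundy (BDG) inequality,

$$
\mathbb E[|Z_t-Z_s|^{2r}\mid\mathcal F_s]\le B\langle Z_s\rangle^{2r}(t-s)^r.
$$

Cauchy–Schwarz and (a) with a negative exponent give (b). ∎

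### A.2 Relative errors: proof of Theorem 3.1

For $r\ge2$ and a stopping time $\tau\le1$, define

$$
U^{(\ell)}_t=\frac{Z^{(\ell)}_t-\hat Z^{(\ell)}_t}{\langle Z^{(\ell)}_t\rangle},\qquad
\psi_\ell(t)=\Big\|\sup_{s\le t\wedge\tau}|U^{(\ell)}_s|\Big\|_r .
$$

The quantities $\psi_\ell(t)$ are finite, since both processes have all moments by (3).

**Lemma 2 (Error recursion at one moment order).** *There is $B_0\ge1$, independent of $z_0$, $\tau$, $\ell$ and $N$, such that $\psi_1\le B_0h^{1/2}$ and $\psi_\ell\le B_0$ for all $\ell$. If $\ell\ge2$, $M\ge1$ and $\omega(Z^{(\ell-1)}_s)\le M$ for $s<\tau$, then*

$$
\psi_\ell(t)\le B_0M\Big(h^{1/2}+\int_0^t\psi_{\ell-1}(s)\,ds\Big).\tag{5}
$$

*Proof.* Set

$$
J^{(\ell)}_s=\frac{|Z^{(\ell)}_s-\hat Z^{(\ell)}_{\underline s}|}{\langle Z^{(\ell)}_s\rangle},\qquad
\Gamma_s=|\Pi(Z^{(\ell-1)}_s)-\Pi(\hat Z^{(\ell-1)}_{\underline s})|,
$$

with $\Gamma=0$ for $\ell=1$. We omit the superscript $\ell$.

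*Step 1: the frozen state.* We have

$$
J_s\le\frac{|Z_s-Z_{\underline s}|}{\langle Z_s\rangle}+|U_{\underline s}|\frac{\langle Z_{\underline s}\rangle}{\langle Z_s\rangle}.
$$

The variable $1_{\{\underline s<\tau\}}|U_{\underline s}|$ is $\mathcal F_{\underline s}$-measurable. Conditioning on $\mathcal F_{\underline s}$ and applying Lemma 1 gives

$$
\|1_{\{s<\tau\}}J_s\|_r\le B\big(h^{1/2}+\psi_\ell(s)\big).\tag{6}
$$

*Step 2: the equation for $U$.* Let $V=1/\langle Z\rangle=e^{-f_1(Z)}$. By the proof of Lemma 1, $dV=V(\gamma^0dt+\gamma^\top dW)$ with $|\gamma^0|+|\gamma|\le B$. Write $d(Z-\hat Z)=\tilde\mu\,dt+\tilde\sigma\,dW$. The product rule gives

$$
dU=(V\tilde\mu+\gamma^0U+V\tilde\sigma\gamma)\,dt+(V\tilde\sigma+U\gamma^\top)\,dW .
$$

By (3),

$$
V|\tilde\mu|\le B(h+J+\Gamma),\qquad V\|\tilde\sigma\|_{\rm F}\le B(h+J).
$$

The factor $\langle Z\rangle$ multiplying the gate error has cancelled.

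*Step 3: closing the estimate.* Minkowski's inequality, BDG and (6) yield

$$
\psi_\ell(t)\le Bg(t)+B\Big(\int_0^t\psi_\ell(s)^2ds\Big)^{1/2},\qquad
g(t)=h^{1/2}+\int_0^t\|1_{\{s<\tau\}}\Gamma_s\|_r\,ds.
$$

Since $g$ is non-decreasing, squaring and applying Grönwall's lemma gives $\psi_\ell\le Bg$. The first two claims follow from $\Gamma=0$ and $\Gamma\le2\sqrt d$, respectively. For the last, (4) gives $\Gamma_s\le BMJ^{(\ell-1)}_s$ when $s<\tau$. Now apply (6) to layer $\ell-1$. ∎

*Proof of Theorem 3.1.* Take $r=2q$, $\tau=1$ and $M=1$. Induction in (5) gives

$$
\psi_\ell(t)\le B_0h^{1/2}e^{B_0t}\qquad\text{for every }\ell.
$$

We have $\mathsf e\le\sup_t|U^{(L)}_t|\cdot\sup_t\langle Z^{(L)}_t\rangle$. Cauchy–Schwarz and Lemma 1(a) therefore give $\mathbb E\,\mathsf e^q\le B\langle z_0\rangle^qh^{q/2}$. A random $z_0$ is independent of $W$, so we may condition on it and integrate this bound. ∎

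Using $\psi_L\le B_0$ in the same Cauchy–Schwarz step shows that, under either normalisation,

$$
\|\mathsf e\|_r\le B\qquad\text{for }z_0\in[-1,1]^d\text{ and each }r\ge2.\tag{7}
$$

### A.3 Upper bounds in Theorem 3.2

*Step 1: decomposition by size.* Fix $c_1>c$. Choose $c'\in(c,c_1)$ and $r>\max(q,2)$ with $(1-q/r)/c'^2>1/c_1^2$. For $0\le k\le L-1$ and integers $j\ge1$, put

$$
M^*=\max_{L-k\le\ell\le L}\sup_t\langle Z^{(\ell)}_t\rangle,\qquad\Omega_j=\{e^{j-1}\le M^*<e^j\}.
$$

Lemma 1(c) and a union bound give

$$
\mathbb P(M^*\ge e^{j-1})^{1-q/r}\le B(k+1)e^{-j^2/(2c_1^2)}.\tag{8}
$$

Let $\tau$ be the first time one of these layers has $\langle Z^{(\ell)}\rangle\ge e^j$, capped at $1$. On $\Omega_j$ we have $\tau=1$ and $\mathsf e\le e^j\sup_t|U_t^{(L)}|$. Hölder's inequality gives

$$
\mathbb E[\mathsf e^q1_{\Omega_j}]\le B(k+1)\big(e^j\psi_L(1)\big)^qe^{-j^2/(2c_1^2)}.\tag{9}
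$$

With $y=B_0e^j$, iterating (5) $k$ times yields

$$
\psi_L(1)\le yh^{1/2}\sum_{i<k}\frac{y^i}{i!}+\frac{y^k}{k!}\psi_{L-k}(1).\tag{10}
$$

*Step 2: a bound for all $L$ and $N$.* Take $k=L-1$. Since $\psi_1\le yh^{1/2}$, (10) gives $\psi_L(1)\le e\,y^Lh^{1/2}$. Summing (9),

$$
\mathbb E\,\mathsf e^q\le BL\,B_0^{qL}h^{q/2}\sum_{j\ge1}e^{q(L+1)j-j^2/(2c_1^2)}\le h^{q/2}\exp\big(q^2c_1^2L^2/2+BL\big).
$$

Letting $c_1\downarrow c$ proves the upper bound in (b). It also proves the upper bound in (a) when $2qc^2L^2\le n$, since then $L=O(\sqrt n)$ and $\Phi_q\ge n/4$.

*Step 3: the range $2qc^2L^2>n$.* Fix $\eta\in(0,1)$ and set

$$
a=\frac n{2L}=O(\sqrt n),\qquad x=a+\log n,\qquad k=\min(L-1,\lceil n\rceil),\qquad j_0=\lfloor(1-\eta)x\rfloor.
$$

For $j\le j_0$, let $\theta=(j-(1-\eta)\log n)_+$. Then $\theta\le j$ and $\theta\le(1-\eta)a$. Also

$$
\sum_{i\le k}\frac{y^i}{i!}\le\exp(\theta k+ye^{-\theta})\le\exp(\theta L+B_0n^{1-\eta}).
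$$

If $k=L-1$, the right side of (10) is at most $yh^{1/2}$ times this sum. Otherwise $k=\lceil n\rceil$ and $a<1/2$, so $y\le2B_0n^{1-\eta}$. The last term of (10) is then at most $B_0(ey/k)^k\le e^{-n}$ for large $N$. As $h^{1/2}=e^{-La}$ and $j=O(\sqrt n)$, in both cases

$$
e^j\psi_L(1)\le\exp\big(-L(a-\theta)+o(n)\big),
$$

uniformly in $L$ and $j\le j_0$. By (9),

$$
-\log\mathbb E[\mathsf e^q1_{\Omega_j}]\ge qL(a-\theta)+\frac{\theta^2}{2c_1^2}-o(n).
$$

In this range $qLc^2\ge a$, and hence

$$
\frac{c^2}{c_1^2}\,qL(a-\theta)+\frac{\theta^2}{2c_1^2}\ge\frac{2a(a-\theta)+\theta^2}{2c_1^2}\ge\frac{a^2}{2c_1^2}.
$$

The unused part of $qL(a-\theta)$ is at least $(1-c^2/c_1^2)q\eta n/2$. It absorbs the $o(n)$ term and also $x^2-a^2=o(n)$. Thus, for large $N$, each $\Omega_j$ with $j\le j_0$ contributes at most $e^{-x^2/(2c_1^2)}$.

On the remaining event $\{M^*\ge e^{j_0}\}$, use Hölder's inequality, (7) and (8). Altogether,

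$$
\mathbb E\,\mathsf e^q\le Bn\exp\big(-(1-\eta)^2x^2/(2c_1^2)\big).
$$

Since $\log n=o(x^2)$, letting $\eta\downarrow0$ and $c_1\downarrow c$ completes the proof. ∎

### A.4 Lower bounds in Theorem 3.2

The first layer of the construction produces a variable that $N$ observations cannot resolve below scale $N^{-1/2}$. On a rare event, the later layers apply an expanding tent map to it repeatedly.

Let $\mathsf T(y)=\operatorname{dist}(y,2\mathbb Z)$. This map is $1$-Lipschitz and equals the identity on $[0,1]$. For integers $\Lambda$ it satisfies $\mathsf T(\Lambda\mathsf T(y))=\mathsf T(\Lambda y)$. Put $\beta_0=\min(c,1)$ and $\beta_t=\beta_0\min(1,(2-4t)_+)$, and let

$$
dX_t=\beta_t\,(X_t\,dW^2_t+dW^3_t),\qquad X_0=0.
$$

The process $X$ is constant after time $1/2$.

**Lemma 3 (An unresolved variable).** *There is $\kappa>0$ with the following property. Given an $N$-point method, let $\mathcal G$ be generated by its observations, its independent randomness and the paths $W^j$, $j\ne3$. For every $Q\ge1$, every $\mathcal G$-measurable $\tilde y$ and every $E\in\sigma(W^1)$,*

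$$
\mathbb P\Big(E,\ X_1\in[0,1],\ |\mathsf T(QX_1)-\tilde y|>\kappa\min(1,QN^{-1/2})\Big)\ge\kappa\,\mathbb P(E).
$$

*Proof. Step 1: the conditional law.* Let $H$ be the stochastic exponential of $\int\beta\,dW^2$. Then

$$
X_1=H_1\int_0^1\beta_tH_t^{-1}dW^3_t.
$$

Given $W^2$, this is a non-degenerate Gaussian variable. Hence $\pi_0=\mathbb P(X_1\in[0,1])>0$.

Each evaluation time is determined by earlier information. Successive conditioning therefore shows that, given $\mathcal G$, the process $W^3$ consists of independent Brownian bridges between the observed times and a Brownian motion after the last one. So $X_1$ is conditionally Gaussian. Denote its conditional variance by $\mathsf s^2$.

*Step 2: the variance.* Divide $[0,1/4]$ into $2N$ cells of length $l=1/(8N)$. Call a cell *free* if its interior contains no evaluation time. At least $N$ cells are free.

The integral of a function $g$ against a Brownian bridge on $I$ has variance

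$$
\min_a\int_I(g-a)^2=\frac1{2|I|}\int_I\!\int_I(g_s-g_t)^2\,ds\,dt.
$$

This quantity is superadditive over disjoint subintervals. With $Y=-\log H$, it follows that

$$
\mathsf s^2\ge\beta_0^2H_1^2e^{2\min Y}\,l^2\sum_{I\text{ free}}V_I,\qquad V_I=l^{-2}\min_a\int_I(Y_t-a)^2dt.
$$

By Brownian scaling, each $V_I$ stochastically dominates $\beta_0^2\min_{a,b}\int_0^1(W^2_u-a-bu)^2du$, which is almost surely positive. Choose $v_0>0$, independent of $N$, with $\mathbb P(V_I<v_0)\le\pi_0/16$.

By Markov's inequality, with probability at least $1-\pi_0/4$, no more than $N/2$ of the $2N$ cells have $V_I<v_0$. On that event at least $N/2$ free cells have $V_I\ge v_0$, wherever the method looks. Moreover, $H_1^2e^{2\min Y}$ exceeds a fixed positive number with probability at least $1-\pi_0/4$. Thus there are $\kappa_0>0$ and $\Omega'\in\sigma(W^2)$ with

$$
\mathbb P(\Omega')\ge1-\pi_0/2,\qquad\mathsf s\ge\kappa_0N^{-1/2}\ \text{ on }\Omega'.
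$$

*Step 3: anti-concentration.* The set $\{x:|\mathsf T(Qx)-\tilde y|\le\eta\}$ lies in two $(2/Q)$-periodic families of intervals of length $2\eta/Q$. A unimodal density $\varphi$ satisfies $\sum_{j\in\mathbb Z}\varphi(x+2j/Q)\le Q/2+\max\varphi$. Therefore

$$
\mathbb P\big(|\mathsf T(QX_1)-\tilde y|\le\eta\mid\mathcal G\big)\le2\eta+\frac{4\eta}{Q\mathsf s}.
$$

For $\eta=\kappa\min(1,QN^{-1/2})$ with $\kappa$ small, this is at most $\pi_0/4$ on $\Omega'$. The event $E$ belongs to $\mathcal G$ and is independent of $(W^2,W^3)$. The probability in the statement is thus at least $(\pi_0-\pi_0/2-\pi_0/4)\mathbb P(E)$. ∎

**Lemma 4 (The rare event).** *For $0<c_2<c$ there is $\delta\in(0,1/4)$ such that, for each fixed $B_1\ge1$ and all $M\ge1$,*

$$
\mathbb P\Big(\min_{t\in[1-\delta,1]}G_t\ge B_1M\Big)\ge\kappa\exp\big(-(\log M)^2/(2c_2^2)\big).
$$

*Proof.* Choose $\delta$ with $c_2^2<c^2(1-\delta)$. The event contains the intersection of the independent events

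$$
\{cW^1_{1-\delta}\ge\log(B_1M)+c^2/2+1\},\qquad\Big\{c\min_{t\in[1-\delta,1]}(W^1_t-W^1_{1-\delta})\ge-1\Big\}.
$$

The second has fixed positive probability. The Gaussian lower tail bound applied to the first gives the claim. ∎

For $z_3>z_4$, define

$$
\xi(z)=\frac{z_1-z_4}{z_3-z_4},\qquad\zeta(z)=\frac{z_2-z_4}{z_3-z_4}.
$$

The first ratio will carry the signal, and the second will act as a clock.

**Lemma 5 (Reading ratios through LayerNorm).** *Let $f:\mathbb R^2\to[0,1]$ be $4$-Lipschitz and vanish outside $[-2,2]^2$. There is $F:\{|x|\le\sqrt d\}\to[0,1]$, with a Lipschitz constant depending only on $d$ and $\varsigma$, such that whenever $z_3>z_4=\dots=z_d$,*

$$
F(\Pi_{\rm LN}z)\le f(\xi(z),\zeta(z)),\qquad\text{with equality if }z_3-z_4\ge1.
$$

*Proof.* Put $\kappa_1=(\varsigma+9/4)^{-1/2}$. Let $\phi$ be $0$ below $\kappa_1/2$, $1$ above $\kappa_1$, and linear in between. Define $F(x)=\phi(x_3-x_4)f(\xi(x),\zeta(x))$, extended by zero where $x_3\le x_4$. The ratios have bounded derivatives on the part of the ball where $x_3-x_4\ge\kappa_1/2$. This gives the Lipschitz bound.

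Both ratios are invariant under $\Pi_{\rm LN}$, which proves the inequality. Suppose that $u=z_3-z_4\ge1$ and $f(\xi(z),\zeta(z))\ne0$. Then $|Pz|\le|z-z_4\mathbf 1|\le3u$. Hence $x=\Pi_{\rm LN}z$ satisfies $x_3-x_4\ge u(\varsigma+9u^2/4)^{-1/2}\ge\kappa_1$, and $\phi(x_3-x_4)=1$. ∎

**Proposition A.1 (Lower bound for all methods).** *Let $d\ge4$, $m\ge3$ and $0<c_2<c$. There is $\kappa>0$ such that $\mathcal E^*_q(L,N)\ge\kappa N^{-1/2}$ for all $L,N$. Moreover, for all integers $\Lambda\ge1$ and $1\le k\le L-2$,*

$$
\mathcal E_q^*(L,N)\ge\kappa\min(1,\Lambda^kN^{-1/2})\exp\Big(-\frac{(\log(k\Lambda))^2}{2qc_2^2}\Big).\tag{11}
$$

*Proof.* A stack can be placed above any number of layers by giving its first layer the trivial gates. So $\mathcal E_q^*$ is non-decreasing in $L$, and it suffices to consider $L=1$ and $L=k+2$. Take $z_0=\mathbf 1$ and set all offset gates to zero.

*Step 1: the first layer.* Let $p(t)=1-(1-2t)_+^2$. This function is positive for $t>0$, equals $1$ for $t\ge1/2$, and has an $8$-Lipschitz derivative. The process

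$$
Z^{(1)}_t=(1+X_t,\ 1,\ 1+p(t),\ 1,\dots,1)
$$

is an admissible diagonal layer. Lemma 3, with $Q=1$ and $E$ the whole space, proves the first claim.

*Step 2: the clocks.* Take $\delta$ from Lemma 4 and a constant $\vartheta\in(0,1/4]$, to be fixed below. Put

$$
w=\frac\delta{2k},\qquad\nu=\frac{\vartheta w}\Lambda,\qquad s_\ell=1-\delta+(2\ell-5)w.
$$

The windows $[s_\ell-w,s_\ell+w]$, $3\le\ell\le k+2$, tile $[1-\delta,1]$.

In layers $\ell\ge2$ take $A=I$ and $C^1=cI$, with all other coefficients zero. Then

$$
Z^{(\ell)}_t=G_tR^{(\ell)}(t),\qquad\frac d{dt}\log R^{(\ell)}_i=\alpha_i^{(\ell)}-1,\qquad R^{(\ell)}(0)=\mathbf 1.
$$

For $i\ge2$, choose $\alpha^{(\ell)}_i$ as functions of time alone so that

$$
R^{(\ell)}_2(t)=1+\frac\nu w\,p(t)(t-s_{\ell+1}),\qquad R^{(\ell)}_3(t)=1+\nu p(t),\qquad R^{(\ell)}_i=1\quad(i\ge4).
$$

These functions are at least $1/2$, since $\nu/w\le\vartheta$. For all $t>0$ we have

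$$
\zeta(Z^{(\ell)}_t)=(t-s_{\ell+1})/w.\tag{12}
$$

*Step 3: the signal gates.* Let $\chi(\xi,\zeta)=\min(1,(4-2\xi)_+)(1-|\zeta|)_+$, and set

$$
f^{\rm in}=\mathsf T(\xi_+)\,\chi,\qquad f^{\rm amp}=\frac1\Lambda\,\mathsf T\Big(\frac\Lambda\nu\log(1+\nu\xi_+)\Big)\chi.
$$

Both satisfy the hypotheses of Lemma 5, for every $\Lambda$ and $\nu$. Let $F^{\rm in}$ and $F^{\rm amp}$ be the resulting maps. Fix a Lipschitz probability density $\varrho$ supported in $[1/2,3/4]$, and define

$$
\alpha^{(2)}_1(t,x)=1+\nu\varrho(t)F^{\rm in}(x),\qquad\alpha^{(\ell)}_1(t,x)=1+\vartheta F^{\rm amp}(x)\quad(\ell\ge3).
$$

Every component of $\alpha^{(\ell)}-\mathbf 1$ has supremum norm and Lipschitz constant at most $B\vartheta$, uniformly in $k$ and $\Lambda$. Fix $\vartheta$ so small that the standing assumptions hold.

*Step 4: the solution.* Let $E=\{\min_{[1-\delta,1]}G\ge1/\nu\}$ and $y_\ell=\mathsf T(\Lambda^{\ell-2}X_1)$. We claim that on $E\cap\{X_1\in[0,1]\}$, for $2\le\ell\le k+2$,

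$$
R^{(\ell)}_1(t)=e^{\nu y_\ell}\qquad\text{for }t\in[s_{\ell+1}-w,1].\tag{13}
$$

After time $1/2$, the first layer has $\xi=X_1$, $\zeta=0$ and $z_3-z_4=1$. Hence $\log R_1^{(2)}(t)=\nu X_1$ for $t\ge3/4$, which proves (13) for $\ell=2$.

Suppose (13) holds for $\ell-1$. By (12) and Lemma 5, $\alpha_1^{(\ell)}-1$ vanishes for $t>0$ outside $[s_\ell-w,s_\ell+w]$. Inside this window, layer $\ell-1$ satisfies

$$
z_3-z_4=\nu G_t\ge1,\qquad\xi=(e^{\nu y_{\ell-1}}-1)/\nu\in[0,3/2].
$$

Therefore, for $t\ge s_\ell+w=s_{\ell+1}-w$,

$$
\log R_1^{(\ell)}(t)=\frac\vartheta\Lambda\,\mathsf T(\Lambda y_{\ell-1})\int\Big(1-\frac{|u-s_\ell|}w\Big)_+du=\nu y_\ell .
$$

This proves (13).

*Step 5: the error.* On the same event, the first coordinate of $Z_1^{(k+2)}$ is $G_1e^{\nu y_{k+2}}$. Given a method, clip the first coordinate of its output $\tilde Z$ to $[G_1,G_1e^\nu]$, and write the result as $G_1e^{\nu\tilde y}$. Then $\tilde y$ is $\mathcal G$-measurable. On $E$, the map $y\mapsto G_1e^{\nu y}$ has derivative at least $1$ on $[0,1]$. So on $E\cap\{X_1\in[0,1]\}$,

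$$
|Z^{(k+2)}_1-\tilde Z|\ge|\mathsf T(\Lambda^kX_1)-\tilde y|.
$$

By Lemma 3, the error in $q$-th mean is at least $\kappa\min(1,\Lambda^kN^{-1/2})\mathbb P(E)^{1/q}$. Since $1/\nu=2k\Lambda/(\vartheta\delta)$, Lemma 4 gives (11). ∎

*Proof of the lower bounds in Theorem 3.2.* Suppose first that $2qc^2L^2\le n$. For $L\le2$, use $\mathcal E_q^*\ge\kappa N^{-1/2}$. For $L\ge3$, take $k=L-2$ and $\Lambda=\lfloor e^{qc^2L}\rfloor$. Then $\Lambda^k\le N^{1/2}$, and (11) gives

$$
\log\mathcal E^*_q\ge-\frac n2+qc^2L^2-\frac{qc^4L^2}{2c_2^2}-O(L\log L).
$$

Here $L\log L=o(n)$ and $\Phi_q\ge n/4$. Letting $c_2\uparrow c$ gives the required bound.

If $2qc^2L^2>n$, then $L\to\infty$ with $N$. Take $k=\min(L-2,\lceil n\rceil)$ and $\Lambda=\lceil e^{n/(2k)}\rceil$. Then $\Lambda^k\ge N^{1/2}$, and uniformly in $L$,

$$
\log(k\Lambda)\le\log n+\frac n{2k}+O(1)\le(1+o(1))\Big(\frac n{2L}+\log n\Big).
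$$

Applying (11) and letting $c_2\uparrow c$ completes (a).

For (b), apply (a) with $N=\lceil e^{2qc^2L^2}\rceil$. This gives $\log(N^{1/2}\mathcal E_q)=qc^2L^2/2+o(L^2)$. ∎

### A.5 Proof of Theorem 3.3

*Step 1: the model.* In [PIC], the gate input $\bar x$ consists of the normalised state and time features that include $t$ and $t^2$. The gates are

$$
\alpha=\mathbf 1+\varepsilon\operatorname{sigm}(W_{gF}\bar x)\odot\tanh(W_{iF}\bar x),\qquad o=\operatorname{sigm}(W_{go}\bar x)\odot(W_{io}\bar x+c_{io}),
$$

with entrywise products and the logistic function $\operatorname{sigm}$. Set $W_{gF}=W_{go}=0$, so that both logistic factors equal $1/2$. Use the following layers, with all unlisted coefficients zero.

- Layer $1$ is constant.
- Layer $2$ has $A=\operatorname{diag}(0,1)$, $\alpha=\mathbf 1$ and $o=(2t,\ 2t-1-t^2)$.
- Layers $\ell\ge3$ have $A=I$, $C^1=cI$, $o=0$ and $\alpha=\big(1+\frac\varepsilon2\tanh(x_1-x_2),\ 1\big)$.

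The standing assumptions hold, and $Z^{(2)}_t=(1+t^2)\mathbf 1$. Both normalisations preserve equality of the two coordinates. By induction, $Z^{(\ell)}_t=G_t\mathbf 1$ for $\ell\ge3$. Part (a) now follows from Theorem 3.1 with $q=1$.

*Step 2: the first discrepancy.* From now on use LayerNorm, and put $v^{(\ell)}_j=\hat Z^{(\ell)}_{jh,1}-\hat Z^{(\ell)}_{jh,2}$. The errors $\hat Z^{(2)}_{jh}-Z^{(2)}_{jh}$ start at zero. They satisfy $e_{j+1}=e_j-h^2$ in the first coordinate and $e_{j+1}=(1+h)e_j-h^2$ in the second. Consequently,

$$
v^{(2)}_j=h\big((1+h)^j-1-jh\big)\ge\binom j2h^3\ge0.\tag{14}
$$

*Step 3: monotone amplification.* For $\ell\ge3$, the second coordinate of the scheme is the Euler approximation of $G$,

$$
\hat G_j=\prod_{i<j}a_i,\qquad a_i=1+h+c(W_{(i+1)h}-W_{ih}).
$$

Let $\Omega_0=\{a_i\in[1/2,2]\text{ for all }i\}$. Gaussian tails give $\mathbb P(\Omega_0^c)\le B/N$. On $\Omega_0$ write $v_j^{(\ell)}=\hat G_ju_j^{(\ell)}$. Then $u_0^{(\ell)}=0$, and (2) becomes

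$$
u^{(\ell)}_{j+1}-u^{(\ell)}_j=(1+u^{(\ell)}_j)\,\frac h{a_j}\,g(v_j^{(\ell-1)}),\qquad
g(v)=\frac\varepsilon2\tanh\frac v{\sqrt{\varsigma+v^2/4}} .
$$

The function $g$ is increasing and concave on $[0,\infty)$, so $g(v)\ge g(1)\min(v,1)$ there. Induction from (14) shows that on $\Omega_0$ all $v^{(\ell)}_j$ are non-negative, and

$$
u^{(\ell)}_{j+1}-u^{(\ell)}_j\ge\tfrac12g(1)\,h\min(v_j^{(\ell-1)},1).\tag{15}
$$

Fix $c_2\in(0,c)$ and take $\delta$ from Lemma 4. Set

$$
N_0=\Big\lfloor\frac{\delta N}L\Big\rfloor,\qquad j_\ell=N-(L-\ell)N_0,\qquad\Lambda=(8N)^{1/(L-2)},\qquad M=\frac{4L\Lambda}{\delta g(1)},
$$

and let $\underline v_\ell=\min_{j_\ell\le j\le N}v_j^{(\ell)}$. We have $j_2\ge(1-\delta)N\ge3N/4$. For large $N$, (14) therefore gives $\underline v_2\ge h/8$, and also $hN_0\ge\delta/(2L)$.

Consider the event

$$
E=\Omega_0\cap\{\hat G_j\ge M\text{ for all }(1-\delta)N\le j\le N\}.
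$$

On $E$, summing (15) over $j_{\ell-1}\le j<j_\ell$ gives $\underline v_\ell\ge\Lambda\min(\underline v_{\ell-1},1)$. Hence

$$
v^{(L)}_N\ge\min(\Lambda^{L-2}h/8,\,1)=1.
$$

*Step 4: the bias.* The first output coordinate is $\hat G_N+v^{(L)}_N$. On $\Omega_0$ its call payoff is at least that of $\hat G_N$. On $E$ it is larger by at least $1$, because $M\ge S$ for large $N$. By (7) and Cauchy–Schwarz, the contribution of $\Omega_0^c$ to the difference of payoffs is $O(N^{-1/2})$.

Theorem 3.1 for one layer gives $\|\max_j|\hat G_j-G_{jh}|\|_2\le BN^{-1/2}$. We apply this to the payoff of $\hat G_N$ and, through Markov's inequality, to $\mathbb P(E)$. This yields

$$
\operatorname{bias}(L,N)\ge\mathbb P\Big(\min_{[1-\delta,1]}G\ge M+1\Big)-BN^{-1/2}.
$$

Under the hypotheses of (b),

$$
\log M\le(1+o(1))(n/L+\log n)=o(\sqrt n).
$$

By Lemma 4 the probability is at least $\kappa e^{-(\log M)^2/(2c_2^2)}=N^{-o(1)}$, which dominates $BN^{-1/2}$. Letting $c_2\uparrow c$ proves the lower bound in (b).

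For $L=\lfloor n\rfloor$, the matching upper bound follows from $|\operatorname{bias}(L,N)|\le\mathcal E_1(L,N)$ and Appendix A.3, which applies to all $d$ and $m$. ∎
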